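# 二つの単純決定性言語の正則な選択とその学習不可能性

Claude

*Autonomous unpublished manuscript*

あらまし　既知の単純決定性文法の二つの開始記号のどちらを用いるかを，未知の有限オートマトンが選ぶ言語を考える．暗号理論的仮定の下で，この言語族はランダムサンプルと所属性質問から多項式時間学習不可能であることを示す．この結果は，すべての規則の出現確率が多項式の逆数以上である場合にも成り立つ．

# A regular choice between two simple deterministic languages and its unlearnability

**Abstract** Let a simple deterministic grammar have two start symbols, and let a finite automaton read a word and decide from which of them the word must be derived. We show that, if there are pseudorandom functions with polynomial size branching programs, such languages are not polynomial time learnable from random examples and membership queries, with any form of hypothesis. This holds even if the learner knows the grammar and has a representative sample, every rule has an inverse polynomial occurring probability, and the distribution is a continuous occurrence distribution. In particular, the union of two disjoint real-time deterministic context-free languages is hard to learn.

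## 1 Introduction

Simple deterministic languages are learnable from membership queries together with extended equivalence queries [6] or a representative sample [12]. Tajima and Kotani [11] use random examples instead, and place a condition on the occurring probabilities of the rules. We ask whether such help suffices for other languages with deterministic parsers.

The closest negative result is that of Angluin and Kharitonov [2]. Under cryptographic assumptions, nondeterministic finite automata and context-free grammars are not predictable with membership queries. Ambiguity is essential for their hard automata, since unambiguous automata are learnable as multiplicity automata [3]. Likewise, unambiguous grammars are learnable if queries and counterexamples are trees [5, 7].

In this paper, we show that **one regular test, made before parsing starts, destroys learnability**. Our targets have the form

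$$(L_1\cap R)\ \cup\ (L_0\setminus R),$$

where $L_0$ and $L_1$ are simple deterministic languages known to the learner, and only the regular language $R$ is unknown. Such a language is parsed deterministically in two real-time passes. It makes a single use of regular look-ahead, a device familiar from LR-regular and LL(*) parsing [4, 9]. Each of its two disjoint parts is polynomial time learnable. We prove that their union is not, even under the restrictions on the distribution in [11, 12].

The plan of making queries useless outside a set of hard words is from [2]. Repeating an input so that an automaton can evaluate a branching program is from Pitt and Warmuth [10]. Our contribution is a way to check the repetitions with only two deterministic stack computations.

## 2 Preliminaries

A *simple deterministic grammar* (SDG) $G$ has rules $A\to a\beta$, where $a$ is a letter and $\beta$ is a string of at most two nonterminals, with at most one rule for each pair $(A,a)$. The language derived from $A$ is denoted by $L_G(A)$.

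We regard a leftmost derivation as a *run* of a stack machine. On reading $a$ with $A$ on top, the run replaces $A$ by $\beta$. It *dies* if there is no such rule. It accepts if its stack becomes empty exactly at the end of the word.

**Definition 1** A *switched SDG* is $H=(G,S_0,S_1,M)$, where $S_0,S_1$ are nonterminals of an SDG $G$, and $M$ is a complete deterministic finite automaton (DFA). Let $M(w)=1$ if $M$ accepts $w$, and $M(w)=0$ otherwise. Then

$$L(H)=\{w\mid w\in L_G(S_{M(w)})\}.$$

The *rules* of $H$ are the rules of $G$ and the transitions of $M$. Their number is the *size* of $H$. A word $w\in L(H)$ *uses* the rules in its derivation from $S_{M(w)}$ and in its computation on $M$. □

The following notions are those of [11, 12], applied to the rules of $H$.

**Definition 2** A *representative sample* (RS) is a finite subset of $L(H)$ whose words together use every rule. Under a distribution on words, the *occurring probability* of a rule is the probability of drawing a word of $L(H)$ which uses it. The distribution is a *continuous occurrence distribution* if, for every occurring probability $x$ other than the minimum, some rule has an occurring probability in $(x/2,x)$. □

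A learner receives labeled random examples, asks membership queries, and outputs a hypothesis. We allow any Boolean circuit as a hypothesis. The *success probability* is the probability that the hypothesis is correct on a fresh example, taken over the whole experiment. A PAC learner with $\varepsilon=\delta=1/8$ has success probability at least $3/4$.

**Assumption 3** There is a keyed family of functions $F_\kappa:\{0,1\}^\lambda\to\{0,1\}$ with the following properties.

- Each $F_\kappa$ has a branching program of size $\lambda^{O(1)}$.
- No probabilistic polynomial time oracle algorithm distinguishes $F_\kappa$, for a random key, from a random function with non-negligible advantage. □

Naor and Reingold [8] construct pseudorandom functions in $TC^0\subseteq NC^1$ from the decisional Diffie–Hellman assumption, and also from the hardness of factoring Blum integers. Functions in $NC^1$ have polynomial size branching programs, so either assumption implies Assumption 3.

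## 3 Learning with one start symbol

We first recall the positive results with which our theorem should be compared. They are not used in its proof.

**Theorem 4** (Tajima et al. [12], Tajima and Kotani [11]) The language of an SDG is polynomial time learnable with membership queries in each of the following settings.

- Exactly, from an RS.
- In the PAC sense, from random examples, the size of the grammar and a lower bound $d$ on the occurring probabilities. The time is also polynomial in $1/d$.
- In the PAC sense, from random examples and the size of the grammar, under a continuous occurrence distribution whose minimum occurring probability is inverse polynomial but is not given. □

An unknown regular condition on one known language also causes no difficulty.

**Proposition 5** Given an SDG $G$ and a nonterminal $S$, the language $L_G(S)\cap L(M)$ for an unknown DFA $M$ is polynomial time PAC learnable with membership queries.

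Proof : Multiplicity tree automata over a field are exactly learnable from membership and equivalence queries on trees. The number of operations is polynomial in the sizes of the target automaton and of the largest counterexample [5, 7].

Consider the derivation trees from $S$, labeled by rules, whose yields are in $L(M)$. They are accepted by an unambiguous tree automaton with states $(z,A,z')$, where $A$ is a nonterminal and $z,z'$ are states of $M$. Over $GF(2)$, this automaton computes their characteristic function.

We answer a query on a derivation tree from $S$ by querying its yield, and answer 0 on every other tree. A hypothesis on trees gives a hypothesis on words: parse the word from $S$, reject if parsing fails, and otherwise evaluate the tree. Every counterexample word then gives a counterexample tree. Finally, random examples replace equivalence queries as in [1]. □

## 4 A setting with two start symbols

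Our result is the following.

**Theorem 6** Suppose Assumption 3, and let $g$ be a positive integer. No learner running in time polynomial in $s$ has success probability at least $1/2+s^{-g}$ on all switched SDGs of size at most $s$. This holds even if

- the learner is given $s$, the grammar, its two start symbols and an RS,
- the distribution is on words of length at most $s$, and the learner is given a sampler for it,
- every rule has occurring probability at least $s^{-2g-2}$, and
- the distribution is a continuous occurrence distribution.

The idea is as follows. An honest word contains many copies of a message $u$. It is in $L_G(S_1)$ but not in $L_G(S_0)$, so its label is the bit chosen by $M$. This bit will be a pseudorandom function of $u$. We must hide the choice of $M$ when the copies are inconsistent.

The two runs take turns. One writes copies on its stack while the other checks them against the copies it wrote earlier. On seeing a wrong copy, the checking run starts writing too. The unused copies on its stack stand in for those it has missed. From then on the two runs behave alike, and the choice of the start symbol is forgotten.

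The stand-ins may lack the newest digit of $u$. We show that they are abandoned before this matters, unless the word changes its values many times. The automaton detects such words by random fingerprints.

### 4.1 The grammar and the words

Fix an even constant $\ell\ge2$. Let $n=2^\nu$ with $\nu\ge\ell$, and let $V=\{0,1\}^\nu$. A *message* is $u=(u_1,\dots,u_\ell)\in V^\ell$. The numbers $1,\dots,\ell$ are *indices*, and the elements of $V\cup\{*\}$ are *values*. Write $v\sim v'$ if $v=v'$ or one of them is $*$.

A *cell* is a map $c$ from a set $\operatorname{dom}c$ of one or two indices to values. There are $\omega=\ell(\ell+1)/2$ possible domains.

The letters are $\vdash$, $\dashv$, $\#$, $\diamond$, a letter $[c]$ for each cell, and a *probe* $\langle q,m,p,v\rangle$ for all indices $q,p$ and values $m,v$. The nonterminals are $S_0,S_1,Z,P$, and $X_c$ for each cell. The SDG $G$ is shown in Fig. 1.

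$$
\begin{array}{ll}
S_0\to{\vdash}PZ\qquad S_1\to{\vdash}Z\\[2pt]
Z\to aZ\ \mid\ [c]Z\ \mid\ \#PZ\ \mid\ \diamond Z\ \mid\ {\dashv}\\[2pt]
P\to aP\ \mid\ [c]PX_c\ \mid\ \#\\[2pt]
X_c\to[c']X_c\ \mid\ \#PX_c\ \mid\ \diamond\\[2pt]
X_c\to a&\text{if }\operatorname{dom}c\ne\{q,p\}\\[2pt]
X_c\to aX_c&\text{if }\operatorname{dom}c=\{q,p\},\ c(q)\sim m,\ c(p)\sim v\\[2pt]
X_c\to aPX_c&\text{if }\operatorname{dom}c=\{q,p\},\ c(q)\sim m,\ c(p)\not\sim v
\end{array}
$$

Figure 1: The grammar $G$. Here $a=\langle q,m,p,v\rangle$ ranges over probes and $c,c'$ over cells.

Define the constants

$$B=2\ell^2,\quad K=B+\ell+1,\quad k=K(K\ell+1),\quad T=\ell k,\quad D=T\omega .$$

Our words have $T$ *phases*, grouped into $\ell$ *stages* of $k$ consecutive phases. Phase $j$ has the *marked index* $q_j=1+(j\bmod\ell)$, and contains

$$N_j=n\omega(2D+3)^{T-j}$$

cells. Constants in $O(\cdot)$ may depend on $\ell$. No exponent of $n$ in a size bound will depend on $\ell$.

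**Definition 7** A word is *well-formed* if it satisfies the following conditions.

1. It is ${\vdash}\,y_1\#y_2\#\cdots y_T\#\,\diamond^{N}{\dashv}$, where $N=\sum_jN_j$. The phase $y_j\#$ encodes $N_j$ cells, whose domains run cyclically through all $\omega$ domains in a fixed order. There is a value $m_j$ such that each cell $c$ of this phase, with domain $\{p,p'\}$ and $p\le p'$, is encoded as
$$\langle q_j,m_j,p,c(p)\rangle^D\ \langle q_j,m_j,p',c(p')\rangle^D\ [c].$$
Each of these two powers is called a *block*.
2. There is a message $u$ such that, for every cell $c$ in stage $i$ and every $p\in\operatorname{dom}c$,
$$c(p)\in V\ \text{ if }p<i,\qquad c(p)=u_i\ \text{ if }p=i,\qquad c(p)=*\ \text{ if }p>i.$$
3. $m_1=*$. For $j>1$, $m_j=c(q_j)$, where $c$ is the last cell before phase $j$ with $q_j$ in its domain.

The message $u$ is then unique. A cell is *correct* if $c(p)\sim u_p$ throughout its domain. For each $u$ there is exactly one well-formed word with message $u$ all of whose cells are correct. We call it the *honest* word $w(u)$. □

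Well-formed words have length $O(n)$. Phase $j$ has length at most $(2D+2)N_j$. By downward induction on $j$,

$$N_j>\text{the total length of phases }j+1,\dots,T.\tag{1}$$

The *current vector* after a cell lists the most recent value of each index. Initially all its entries are $*$. A *break* is a change of one entry from an element of $V$ to a different element of $V$. Apart from breaks, each entry changes only once, from $*$ to an element of $V$.

### 4.2 The two runs

Consider the run from $S_0$ or $S_1$ on a well-formed word. The symbol $Z$ occurs only at the bottom of the stack, and $P$ only at the top. The symbols $X_c$, which we call *stored cells*, lie in the order in which they were pushed.

A live run is *writing* if $P$ is on top, and *checking* otherwise. It *objects* when it applies the last rule of Fig. 1. A writing run pushes every cell until the end of the phase. Each $\#$ exchanges writing and checking. A run accepts if and only if it is alive and checking after the last $\#$.

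**Lemma 8**

(a) If a run writes throughout phase $j$, then some cell pushed in that phase stays on its stack until the end of phase $T$, unless the run dies.

(b) Suppose that a checking run reads a block $\langle q,m,p,v\rangle^D$ in a phase $j\ge2$. Then it pops down to the topmost stored cell $c$ with domain $\{q,p\}$ and leaves that cell on the stack. It dies if $c(q)\not\sim m$. Otherwise it objects if $c(p)\not\sim v$, and keeps checking if $c(p)\sim v$.

Proof : Each letter pops at most one stored cell, so (a) follows from (1).

The run from $S_0$ writes throughout phase 1, and the run from $S_1$ writes throughout phase 2. By (a), a checking run never exposes $Z$ in phases $2,\dots,T$.

The stored cells form at most $T$ layers, each consisting of consecutive cells of one phase. Among any $D=T\omega$ consecutive stored cells, some $\omega$ consecutive ones belong to one layer, and these have all possible domains. Hence the run finds the domain $\{q,p\}$ after fewer than $D$ pops. The rest of (b) follows from Fig. 1. □

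The next lemma is the reason for the marked indices.

**Lemma 9** On a well-formed word with at most $B$ breaks, no run objects in each of $k$ consecutive phases.

Proof : At most $B+\ell=K-1$ cells change the current vector. Thus the cells of the word form at most $K$ intervals, called *eras*, on each of which the current vector is constant. Every cell is a restriction of the vector of its era.

Suppose that a run objects in each of $k$ consecutive phases. Delete the phases in which the vector changes. More than $K^2\ell$ phases remain, and they form at most $K$ intervals. So there are $K\ell$ consecutive phases throughout which the vector is a fixed $x$. In these phases every cell is a restriction of $x$, and $m_j=x_{q_j}$.

For each of these phases, consider the stored cell at which the run objects. At the start of the next phase, all cells above it are restrictions of $x$, and these cannot cause an objection. Hence the next objection occurs at the same stored cell or at a lower one. The eras in which these $K\ell$ cells were pushed are therefore non-increasing.

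It follows that, in some $\ell$ consecutive phases, the run objects at cells of a single era. Let $x'$ be the vector of that era. The first of these objections gives an index $p$ with $x'_p\not\sim x_p$. One of the $\ell$ phases has $q_j=p$. The cell $c$ at which the run objects in that phase satisfies

$$c(q_j)=x'_p\not\sim x_p=m_j.$$

By Lemma 8(b), the run dies there instead of objecting. This is a contradiction. □

**Lemma 10**

(a) Every honest word is in $L_G(S_1)\setminus L_G(S_0)$.

(b) A well-formed word which is not honest and has at most $B$ breaks is in both $L_G(S_0)$ and $L_G(S_1)$, or in neither.

Proof : As long as all cells are correct, every value at an index $p$, in a cell or in a probe, is $u_p$ or $*$. So neither run objects or dies, and in each phase one run writes while the other checks. The run from $S_1$ checks in phase 1, and $T$ is even. This proves (a).

For (b), let the first incorrect cell $c^*$ be in phase $j$ of stage $i$. It is incorrect at some index $p<i$, so $j\ge2$. One run writes throughout phase $j$. The other wrote throughout phase $j-1$, and starts phase $j$ checking.

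By Lemma 8(a), the checking run meets only cells of phase $j-1$. These cells are correct, and their values at indices less than $i$ are not $*$. Also $m_j\sim u_{q_j}$. By Lemma 8(b), this run does not die, and it objects in a block of $c^*$. Both runs are therefore writing when they read $[c^*]$.

Call a stored cell *old* if it was pushed before this letter, and *new* otherwise. By Lemma 8(a), the old cells which can be met up to the end of phase $T$ are correct cells of phase $j$ for one run, and correct cells of phase $j-1$ for the other.

Say that the runs are *in step* if both are dead, or if they have the same sequence of new cells and are both writing or both checking. They are in step after $[c^*]$. Cell letters and $\#$ keep them in step. So does a block, if the runs are writing or if its search stops at a new cell.

In the remaining case, both runs pop all their new cells and stop at old cells with the same domain. They stay in step provided that these two cells give the same outcome in Lemma 8(b).

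*Case 1: phases $j-1$ and $j$ are in the same stage.* The two old cells are equal. So the runs are in step until the end of phase $T$.

*Case 2: $j$ is the first phase of stage $i$.* The two old cells can differ only at the index $i$, where one has $*$ and the other has $u_i$. By conditions 2 and 3 of Definition 7, a probe in stage $i$ can carry only $u_i$ or $*$ for this index. So the outcomes agree, and the runs are in step until the end of stage $i$.

One run objects in phase $j$. By Lemma 9, there is a phase $j'>j$ of stage $i$ in which it does not object. Take the first such $j'$. If the runs survive phase $j'$, both check throughout it. If $j'<T$, both then write throughout phase $j'+1$. By Lemma 8(a), they meet no old cell in any later phase. Again they are in step until the end of phase $T$.

Runs which are in step after the last $\#$ both accept or both reject. □

### 4.3 The automaton

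**Lemma 11** Let $F:V^\ell\to\{0,1\}$ have a branching program with at most $n$ nodes. There is a random DFA $M$, on a set of $O(n^8)$ states depending only on $\ell$ and $n$, such that

(a) $M$ rejects every word which is not well-formed,

(b) $M(w(u))=F(u)$ for every message $u$, and

(c) each fixed well-formed word with more than $B$ breaks is accepted with probability at most $n^{-\ell}$.

Proof : The automaton accepts if and only if three tests succeed.

First, it checks Definition 7. It stores the position, the two values of the cell being read, the digit $u_i$ of the current stage, $m_j$, and the most recent value of the index $q_{j+1}$. This takes $O(n^6)$ states.

Second, it checks fingerprints. For every cell position and every index in its domain, choose an independent random function $h:V\to\{0,1\}^{\lfloor\nu/\ell\rfloor}$. If the value there is $v\in V$, the automaton stores $h(v)$ until it reads the next value $v'$ of the same index. It rejects if $h(v')\ne h(v)$. At most $\ell$ fingerprints are stored at a time, which multiplies the number of states by $O(n)$.

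Honest words pass this test. Different breaks are tested by different functions. Since $\lfloor\nu/\ell\rfloor\ge\nu/(2\ell)$, a fixed word with more than $B$ breaks passes with probability at most

$$2^{-B\lfloor\nu/\ell\rfloor}\le n^{-\ell}.$$

Third, it runs the branching program during phase $T$. At each cell, if the current node reads a bit of a digit whose index is in the domain of the cell, the automaton follows the corresponding edge. Otherwise it stays at that node. The test succeeds if it ends at the accepting sink. Phase $T$ has $n$ full cycles of domains, so on $w(u)$ the result is $F(u)$. This multiplies the number of states by $n$. □

Let $H=(G,S_0,S_1,M)$, and define

$$L^F=L_G(S_0)\cup\{w(u)\mid F(u)=1\}.$$

This language does not depend on the fingerprints. Membership in it can be decided in polynomial time with at most one call to $F$.

**Lemma 12** On each fixed word, $L(H)$ and $L^F$ disagree with probability at most $n^{-\ell}$.

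Proof : They agree on honest words by Lemmas 10(a) and 11(b). They disagree on another word $w$ only if $M(w)=1$ and exactly one of $L_G(S_0),L_G(S_1)$ contains $w$. By Lemmas 11(a) and 10(b), such a word is well-formed and has more than $B$ breaks. Now Lemma 11(c) applies. □

### 4.4 The sample distribution

We now add test words which use every rule but whose labels do not depend on $M$.

Let $0<\eta\le1/2$. Add the letters $\triangleright$, $!$, $+$, $\circ$, a letter $\hat A$ for each nonterminal $A$ of $G$, and a letter $\hat z$ for each state $z$ of $M$. The DFA $M'$ moves from every state to $z$ on $\hat z$. It ignores the other new letters, and acts as $M$ on old letters.

The SDG $G'$ has the rules of $G$ and the following rules:

$$S'_b\to\triangleright S_bY_0,\qquad S_b\to\ !\,U,\qquad U\to\hat AA\ \mid\ \hat zEE,\qquad E\to a,$$

$$Y_j\to+Y_{j+1}\ \mid\ \circ\quad(0\le j<J),\qquad Y_J\to\circ .$$

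Here $b\in\{0,1\}$, $a$ ranges over all old and new letters, and $J$ is fixed below. Let $H'=(G',S'_0,S'_1,M')$.

A word beginning with $\triangleright\,!$ is derived from both start symbols or from neither, so its label depends only on $G'$. The other words of $L(H')$ are exactly

$$\triangleright\,w\,y\qquad\text{with }w\in L(H),\ y\in L_{G'}(Y_0).\tag{2}$$

Let $Q\subseteq L_{G'}(U)$ consist of the following words.

- For each rule of $G$, with left side $A$, one word $\hat Ax$, where $x$ is a shortest word whose derivation in $G$ starts with that rule.
- All words $\hat zaa'$, for a state $z$ and letters $a,a'$.

Let $J$ be the least integer with $(3/4)^J\le\eta/|Q|$. The distribution $\mathcal D$ draws $\triangleright wy$ as follows. With probability $1-\eta$, $w=w(u)$ for a uniform message $u$. With probability $\eta$, $w$ is uniform in $!\,Q$. Independently, $y\in L_{G'}(Y_0)$ has at least $j$ letters $+$ with probability $(3/4)^j$, for $0\le j\le J$.

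Note that $G'$, $Q$ and $\mathcal D$ depend only on $\ell$, $n$ and $\eta$.

**Lemma 13** The set $\triangleright\,!\,Q\,L_{G'}(Y_0)$ is an RS of $H'$. The distribution $\mathcal D$ is a continuous occurrence distribution, and every rule has occurring probability at least $\eta^2/(4|Q|)$.

Proof : All words of this set are in $L(H')$. Those containing $\hat Ax$ use the rules of $G$ and the rules $U\to\hat AA$. Those containing $\hat zaa'$ use the transition from $z$ on $a$ and the rules $U\to\hat zEE$ and $E\to a$.

Taking $a'$ to name an accepting or a rejecting state selects either start symbol. So the new rules for $S'_b$ and $S_b$ are used for both values of $b$. The words of $L_{G'}(Y_0)$ use the remaining rules. Thus the set is an RS.

Let $\pi\ge\eta$ be the probability of a positive example, and let $\theta=\pi(3/4)^J$. Every rule whose left side is not some $Y_j$, and every transition, has occurring probability between $\eta/|Q|\ge\theta$ and $\pi$.

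The probabilities of the rules for the $Y_j$ form two geometric progressions with ratio $3/4$:

$$\tfrac34\pi,\ \dots,\ \theta\qquad\text{and}\qquad\tfrac14\pi,\ \dots,\ \tfrac{16}{27}\theta,\ \tfrac49\theta,\ \tfrac13\theta .$$

For each $x\in(\theta,\pi]$, the first progression has a term in $[3x/4,x)$. For $x=\theta$, the term $16\theta/27$ lies in $(x/2,x)$. Each smaller occurring probability is in the second progression, and is followed by $3/4$ of itself unless it is the minimum $\theta/3$. Finally, $\theta/3\ge\eta^2/(4|Q|)$ by the choice of $J$. □

### 4.5 Unlearnability

Proof of Theorem 6 : Suppose that such a learner runs in time $s^e$. Fix an even integer $\ell\ge17(e+g+1)$.

For the security parameter $\lambda$, let $n=2^\nu$ be the least power of two which is at least $\lambda$ and at least the bound on the branching program size in Assumption 3. Then $n=\lambda^{O(1)}$, and $\ell\nu\le\lambda$ for large $\lambda$. Define $F(u)=F_\kappa(u0^{\lambda-\ell\nu})$. Put

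$$s=n^{17},\qquad\eta=s^{-g}/2,\qquad t=s^e .$$

The size of $H'$ is $O(n^{16})$, the set $Q$ has $O(n^{24})$ words, and the examples have length $O(n)$. For large $n$, Lemma 13 shows that $H'$ and $\mathcal D$ satisfy all conditions of the theorem, whatever the key and the fingerprints are. The inputs given to the learner depend on neither. Hence the learner has success probability at least $1/2+s^{-g}$.

In the *ideal experiment*, we replace $L(H)$ by $L^F$ in (2). This experiment determines the labels of at most $t+1$ words, including the fresh example. These words are independent of the fingerprints. By Lemma 12, with probability at least $1-(t+1)n^{-\ell}$, all of them have the same labels in $L(H')$. In that event the two experiments, run with the same random choices, are identical. So the ideal success probability is at least

$$\tfrac12+s^{-g}-(t+1)n^{-\ell}.\tag{3}$$

The ideal experiment can be carried out in time $\lambda^{O(1)}$ with only an oracle for $F$. Now let this oracle be a random function. With probability at least $1-\eta-tn^{-\ell}$, the fresh example is $\triangleright w(u)y$ for a message $u$ on which the oracle has not been called. By Lemma 10(a), its label is then an independent uniform bit. So the success probability is at most

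$$\tfrac12+\eta+tn^{-\ell}.\tag{4}$$

Since $n^\ell\ge s^{e+g+1}$, the difference between (3) and (4) is at least

$$s^{-g}/2-3s^{-g-1}\ \ge\ s^{-g}/4$$

for large $\lambda$. Running the ideal experiment and reporting whether the prediction is correct therefore distinguishes $F_\kappa$ from a random function. This contradicts Assumption 3. □

**Corollary 14** Under Assumption 3, none of the following classes is polynomial time learnable with membership queries, either in the PAC sense or with equivalence queries, using any polynomial time evaluable hypotheses.

(a) Unions of two disjoint languages, each given by a real-time deterministic pushdown automaton.

(b) Deterministic pushdown automata with one test of regular look-ahead, given by a DFA.

(c) Languages given by an unambiguous context-free grammar together with an unambiguous grammar for the complement.

Proof : We represent a switched SDG in each class with polynomial size.

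For (a), the language $L_G(S_b)\cap\{w\mid M(w)=b\}$ is accepted by running $G$ on the stack and $M$ in the finite control. The languages for $b=0$ and $b=1$ are disjoint. For (b), use $M$ as the look-ahead test before the first move.

For (c), the complement is also a union as in (a), obtained by replacing each $L_G(S_b)$ with its complement. The standard triple construction turns each of the four deterministic automata into an unambiguous grammar. Disjoint union preserves unambiguity.

Theorem 6 now rules out PAC learning. A learner with equivalence queries would give a PAC learner [1]. □

## 5 Conclusions

We have shown that a regular choice between two known simple deterministic languages is hard to learn with membership queries. A representative sample, a known inverse polynomial bound on the occurring probabilities, and continuous occurrence do not help, even together. By Proposition 5, two start symbols is the least number for which this happens when the grammar is known.

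The lower bound proved here is superpolynomial, and we do not obtain an exponential one. The case of a single deterministic pushdown automaton remains open. Our construction needs the result of the fingerprint test before the stack computation starts, and such an automaton has that result only at the end of the word.

## References

[1] D. Angluin. Learning regular sets from queries and counterexamples. *Inf. & Comp.*, 75:87–106, 1987.

[2] D. Angluin, M. Kharitonov. When won't membership queries help? *J. Comput. Syst. Sci.*, 50:336–355, 1995.

[3] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz and S. Varricchio. Learning functions represented as multiplicity automata. *J. ACM*, 47:506–530, 2000.

[4] K. Čulik II, R. Cohen. LR-regular grammars: an extension of LR(k) grammars. *J. Comput. Syst. Sci.*, 7:66–96, 1973.

[5] A. Habrard, J. Oncina. Learning multiplicity tree automata. *Proc. ICGI*, LNCS 4201, 268–280, 2006.

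[6] H. Ishizaka. Polynomial time learnability of simple deterministic languages. *Machine Learning*, 5:151–164, 1990.

[7] I. Marušić, J. Worrell. Complexity of equivalence and learning for multiplicity tree automata. *J. Mach. Learn. Res.*, 16:2465–2500, 2015.

[8] M. Naor, O. Reingold. Number-theoretic constructions of efficient pseudo-random functions. *J. ACM*, 51:231–262, 2004.

[9] T. Parr, K. Fisher. LL(*): the foundation of the ANTLR parser generator. *Proc. PLDI*, 425–436, 2011.

[10] L. Pitt, M. K. Warmuth. Prediction-preserving reducibility. *J. Comput. Syst. Sci.*, 41:430–467, 1990.

[11] Y. Tajima, Y. Kotani. A restricted sample distribution of simple deterministic languages and its learnability. *IPSJ SIG Technical Report*, 2005-MPS-55(11), 2005.

[12] Y. Tajima, E. Tomita, M. Wakatsuki and M. Terada. Polynomial time learning of simple deterministic languages via queries and a representative sample. *Theoretical Computer Science*, 329:203–221, 2004.
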